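# The Sharp Failure Probability of Realizable Transductive Learning and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from a class of VC dimension $d\ge2$ labels a full sample, and the labels of a random fraction $p$ of it are revealed. We study the smallest worst-case probability with which a learner makes $k$ or more test mistakes. Known optimal risk bounds determine the logarithm of this probability up to a constant factor. We determine the probability itself. As the full sample grows and then $k\to\infty$, it lies between $\pi_d-o(1)$ and $1+o(1)$ times $\Pr[\mathrm{Bin}(k+d,p)\le d]$, where $\pi_d=1-O(1/d)$ is a hypergraph Turán density. For intersection-closed classes the same bounds hold for every $k$. The proof reduces an arbitrary VC class to a closure system, for which we prove a hypergeometric tail bound. As applications, we obtain (1) explicit test loss bounds for all training and test sizes, and (2) the expansion $\log(1/\delta)+d\log\log(1/\delta)+O_d(1)$ for the coefficient of $1/\varepsilon$ in the sample complexity of realizable PAC learning.

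## 1. Introduction

In transductive learning, a fixed full sample is split at random into $m$ labeled training points and $u$ unlabeled test points. Yang [1] analyzes this model through Transductive Local Complexity. For a realizable class of VC dimension $d$ and $u\ge m\ge d$, [1, Theorem 6.1] bounds the test loss of the empirical minimizer by $O(d\log(me/d)/m)$ at fixed confidence, and [2] improves the confidence term. By transferring Hanneke's learner [3], [1, Theorem D.1] also gives a randomized learner for which, with probability at least $1-e^{-x}$,

$$\text{Test Loss}\le C\,\frac{d+x}{m}. \tag{1.1}$$

The order $d/m$ is optimal [4]. In the inductive setting, a bound of this form holds with $C=9.64$ and failure probability $2e^{-x}$ [5].

For large $k$, such bounds say that $k$ test mistakes occur with probability at most $\exp(-ckm/u)$. They fix neither the correct exponent nor the factor in front of it, which is where the dimension of the class appears. This leads to the following question: *what is the failure probability of the best transductive learner?*

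There is a natural candidate. Let $p=m/(m+u)$. For a product of $d$ threshold classes on a large full sample, the smallest consistent concept makes a negative binomial number of mistakes, with tail

$$\Pr[\mathrm{Bin}(k+d-1,p)\le d-1]. \tag{1.2}$$

This is the discrete form of the exact tail of Campi and Garatti for convex programs in $d$ variables [6]. Its mean also agrees with the one-inclusion bound [7], whose leading constant is optimal [8].

We show that no learner achieves (1.2) for all classes when $d\ge2$. The correct answer is larger by a factor linear in $k$. For a large full sample and large $k$, Theorem 3.1 gives

$$\text{Minimax Failure Probability}=\bigl(1-O(1/d)\bigr)\Pr[\mathrm{Bin}(k+d,p)\le d]. \tag{1.3}$$

The factor $1-O(1/d)$ comes from Turán's problem for hypergraphs.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. Binary functions are identified with sets, and $\triangle$ is the symmetric difference. A *$p$-sample* of a set contains each element independently with probability $p$. Binomial and Poisson variables are denoted by $\mathrm{Bin}$ and $\mathrm{Poi}$. The hypergeometric variable $\mathrm{Hyp}(n,N,m)$ is the size of the intersection of a fixed $N$-subset of $[n]$ with a uniform $m$-subset.

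## 2. Problem Setup of Transductive Learning

The full sample is indexed by $[n]$, where $n=m+u$. The learner knows a nonempty class $\mathcal F\subseteq\{0,1\}^{[n]}$, and the labels are given by an unknown $f^*\in\mathcal F$. The training set $S$ is a uniform $m$-subset of $[n]$. From $S$ and $f^*|_S$, the learner outputs $\hat f\in\{0,1\}^{[n]}$. It may be randomized and improper. The test loss $\mathcal L_u(\hat f)$ is the fraction of $[n]\setminus S$ on which $\hat f\ne f^*$.

For an integer $k\ge1$, the minimax failure probability is

$$\delta_d(m,u,k)=\max_{\mathcal F:\ \mathrm{VC}(\mathcal F)\le d}\ \min_{\text{learner}}\ \max_{f^*\in\mathcal F}\ \Pr\bigl[u\,\mathcal L_u(\hat f)\ge k\bigr].$$

For $p\in(0,1)$, let $\underline\delta_d(p,k)$ and $\overline\delta_d(p,k)$ be its lower and upper limits as $n\to\infty$ with $m=\lfloor pn\rfloor$. A superscript $\cap$ restricts the first maximum to classes that are closed under intersection.

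## 3. Summary of Main Results

### 3.1 Basic Definitions

**Definition 3.1 (Turán density).** Let $\mathrm{ex}_d(N)$ be the largest size of a family of $d$-subsets of $[N]$ that does not contain all the $d$-subsets of any $(d+1)$-set. The Turán density is $\pi_d=\lim_{N\to\infty}\mathrm{ex}_d(N)/\binom Nd$.

For $d\ge2$ one has $\pi_d\ge\max\{1/2,\,1-C/d\}$ with an absolute constant $C$ (Appendix A).

**Definition 3.2 (Closure map).** A *closure map of dimension $d$* on a finite set $G$ assigns to each $S\subseteq G$ a set $V(S)\subseteq G\setminus S$ such that:

- (V1) if $S\subseteq S'$, then $V(S')\subseteq V(S)$;
- (V2) if $i\notin V(S)$, then $V(S+i)=V(S)$;
- (V3) every $S$ has at most $d$ elements $i$ with $i\in V(S-i)$.

One may think of $V(S)$ as the set of points whose labels cannot be predicted from those of $S$.

### 3.2 Main Results

Put $\beta_d(p,k)=\Pr[\mathrm{Bin}(k+d,p)\le d]$. For fixed $d$ and $p$,

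$$\beta_d(p,k)\sim \frac{(pk)^d(1-p)^k}{d!}\qquad(k\to\infty). \tag{3.1}$$

**Theorem 3.1.** Let $d\ge2$ and $p\in(0,1)$.

(a) For arbitrary classes,

$$\pi_d\le\liminf_{k\to\infty}\frac{\underline\delta_d(p,k)}{\beta_d(p,k)}\le\limsup_{k\to\infty}\frac{\overline\delta_d(p,k)}{\beta_d(p,k)}\le1 .$$

(b) For intersection-closed classes and every $k\ge1$,

$$\pi_d\,\beta_d(p,k)\le\underline\delta^{\cap}_d(p,k)\le\overline\delta^{\cap}_d(p,k)\le\beta_d(p,k).$$

(c) For arbitrary classes and every $k\ge1$,

$$\pi_d\,\beta_d(p,k)\le\underline\delta_d(p,k)\le\overline\delta_d(p,k)\le\sqrt{8d}\;\beta_d(p,k).$$

Part (a) is the main result. The upper bound in (c) is what an exponential moment inequality and Markov's inequality give. Removing its factor $\sqrt{8d}$ uses the structural results below.

## 4. Tail Bounds for Generic Realizable Transductive Learning

### 4.1 A Hypergeometric Bound for Closure Maps

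**Theorem 4.1.** Let $V$ be a closure map of dimension $d$ on $[n]$, and let $k\ge1$. If $k+d\le n$ and $S$ is a uniform $m$-subset, then

$$\Pr[|V(S)|\ge k]\le\Pr[\mathrm{Hyp}(n,k+d,m)\le d]. \tag{4.1}$$

If $S$ is a $p$-sample, then $\Pr[|V(S)|\ge k]\le\beta_d(p,k)$ for every $n$.

**Key Idea in the Proof of Theorem 4.1.** We use the double counting behind the sampling lemma of Gärtner and Welzl [9]. We apply it to the time at which $|V|$ drops below $k$ in a random ordering, and obtain a likelihood ratio comparison for that time. The right side of (4.1) has the form of Kalai's optimal fractional Helly bound [10], although no convexity is assumed here.

**Remark 4.2.** For $m=d$ and $n=k+d$, the largest possible left side of (4.1) is exactly $\mathrm{ex}_d(n)/\binom nd$. Indeed, by (V3) the failing $d$-sets form a family as in Definition 3.1. Conversely, given such a family, put $V(S)=[n]\setminus S$ if $S$ belongs to it or $|S|<d$, and $V(S)=\emptyset$ otherwise. An exact version of (4.1) would therefore solve Turán's problem.

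### 4.2 From Sparse VC Classes to Closure Maps

The next theorem extends this tail to every VC class of small sets, provided that the learner may output a list of candidate positive points.

**Theorem 4.3.** For all $d\ge1$ and $C,\lambda,\eta>0$ there are $K$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\mathcal A$ be a family of subsets of $[n]$ of VC dimension at most $d$, each of size at most $Ck$. Then there is a randomized map $J\mapsto R(J)\subseteq[n]$ with $|R(J)|\le Kk$ such that, for every $A\in\mathcal A$ and a $(\lambda/k)$-sample $B$ of $[n]$,

$$\Pr\bigl[|A\setminus R(A\cap B)|\ge k\bigr]\le\Pr[\mathrm{Poi}(\lambda)\le d]+\eta .$$

### 4.3 A Change of Measure for One-Inclusion Predictors

**Theorem 4.4.** Let $\mathcal F$ have VC dimension at most $d$ on a countable set, and let $\alpha\in(0,1)$. There is a randomized learner that maps a finite labeled set $S$ to a labeling $\hat f$, correct on $S$, and a subset $B\subseteq S$, with the following property.

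Suppose that $S$ contains each $i$ independently with probability $p_i<1$, where $\sum_ip_i<\infty$. Put $z_i=(1-\alpha p_i)/(1-p_i)$ and $W=\hat f\triangle f^*$. Then for every $f^*\in\mathcal F$, every finite set $D$ and every function $g\ge0$,

$$\mathbb E\Bigl[g(B)\,\mathbf 1\{D\cap S=\emptyset\}\prod_{i\in W\cup D}z_i\Bigr]\le\alpha^{-d}\,\mathbb E[g(B_0)], \tag{4.2}$$

where $B_0$ contains each $i$ independently with probability $\alpha p_i$.

In particular, for a $p$-sample and $z=(1-\alpha p)/(1-p)$,

$$\mathbb E\,z^{|W|}\le\alpha^{-d}. \tag{4.3}$$

As in [5], the learner runs one-inclusion predictors on prefixes of the training data, and the analysis reads the ordering both forward and backward. Here the ordering is conditioned to produce no mistakes. The factor $\alpha^{-d}$ plays the same role as in the Clarkson–Shor method [11].

### 4.4 The Lower Bound

**Theorem 4.5.** For $N>d\ge2$ and $\eta>0$ there are a finite set $\mathcal X$, an intersection-closed class on $\mathcal X$ of VC dimension at most $d$, and a random target in that class with exactly $N$ positive points, such that the following holds.

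Let the training points be independent of the target, with a law invariant under permutations of $\mathcal X$. They may include points outside $\mathcal X$, whose labels are always zero. Let $Y$ be the number of distinct positive training points. Then every learner errs on at least $N-d$ unseen points of $\mathcal X$ with probability at least $\pi_d\Pr[Y\le d]-\eta$.

The construction applies the secret sharing scheme of Ito, Saito and Nishizeki [12] to a Turán hypergraph. As in [8], each positive point is hidden among many negative ones.

**Roadmap of the Proof of Theorem 3.1(a).** We apply (4.2) with $\alpha$ of order $1/k$. This turns the exponentially rare failure event into an event of constant probability for the small subsample $B$. From $B$ we compute a rough predictor and, by Theorem 4.3, a list $R$ of places where it may be wrong. A repair step makes it negligibly likely that a failure involves many mistakes in $R$, or at points where the rough predictor is right. Failure then requires about $k$ mistakes of the rough predictor outside $R$, and Theorem 4.3 bounds that probability.

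## 5. Proofs

### 5.1 Proof of Theorem 4.1

We may assume $|V(\emptyset)|\ge k$. Order $[n]$ uniformly at random, and let $S_j$ consist of the first $j$ elements. Let $\tau\le n-k$ be the largest $j$ with $|V(S_j)|\ge k$. By (V1), the left side of (4.1) equals $\Pr[\tau\ge m]$.

**Step 1: The law of $\tau$.** For $|W|\ge k$, let $g_W(j)$ count the $j$-sets $S$ with $V(S)=W$. For such an $S$ and $i\in W$, we have $V(S+i)\subseteq W$. By (V2), adding all points outside $W$ does not change $V(S+i)$, so

$$V(S+i)=V\bigl(([n]\setminus W)+i\bigr).$$

Hence the number $e(W)$ of $i\in W$ with $|V(S+i)|<k$ depends only on $W$. Adding a point outside $W$ leaves $V(S)$ unchanged. Therefore

$$a_j:=\Pr[\tau=j]=\frac{j!\,(n-j-1)!}{n!}\sum_{|W|\ge k}e(W)\,g_W(j).$$

**Step 2: Double counting.** Count the pairs $(S',i)$ with $|S'|=j+1$, $V(S')=W$, $i\in S'$ and $i\notin V(S'-i)$. By (V3) there are at least $(j+1-d)g_W(j+1)$ of them. By (V2), each has $V(S'-i)=W$, so there are at most $(n-k-j)g_W(j)$. Thus, for $d\le j<n-k$,

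$$a_{j+1}\le\frac{(j+1)(n-k-j)}{(j+1-d)(n-j-1)}\,a_j. \tag{5.1}$$

**Step 3: Comparison.** Fix a set of size $k+d$, and let $\tau^*+1$ be the position at which its $(d+1)$-st element appears in the ordering. Then

$$b_j:=\Pr[\tau^*=j]=\binom jd\binom{n-j-1}{k-1}\Big/\binom n{k+d},\qquad d\le j\le n-k .$$

These numbers satisfy (5.1) with equality, so $a_j/b_j$ is nonincreasing on this range. The right side of (4.1) is $\sum_{j\ge m}b_j$.

The claim is trivial unless $d<m\le n-k$. If $a_m\le b_m$, then $a_j\le b_j$ for all $j\ge m$. Otherwise $a_j\ge b_j$ for $d\le j<m$, and

$$\sum_{j\ge m}a_j\le1-\sum_{d\le j<m}b_j=\sum_{j\ge m}b_j .$$

This proves (4.1). For a $p$-sample, first add points that $V$ ignores and never outputs, so that $n\ge k+d$. Then average (4.1) over $m\sim\mathrm{Bin}(n,p)$. ∎

### 5.2 Proof of Theorem 4.3

We prove the bound with $5\eta$ in place of $\eta$. By the minimax theorem for finite games, it suffices to find a deterministic map $R$ when $A$ is drawn from an arbitrary distribution on $\mathcal A$. The constants must not depend on that distribution.

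Put $w(J)=\Pr[A\supseteq J]$. When $w(J)>0$, define

$$\rho(J,i)=\frac{w(J+i)}{w(J)},\qquad R_\theta(J)=\{i:\rho(J,i)\ge\theta\}\quad(0<\theta\le1).$$

Then $J\subseteq R_\theta(J)$. Since $\sum_i\rho(J,i)=\mathbb E[\,|A|\mid A\supseteq J]\le Ck$, we have $|R_\theta(J)|\le Ck/\theta$.

**Step 1: A bounded subpopulation.** Choose $\Lambda>\lambda$, and put $r=\lambda/\Lambda$ and $k_1=\lfloor\Lambda-\Lambda^{2/3}\rfloor$. By Poisson convergence and Chebyshev's inequality, for large $\Lambda$:

1. $\beta_d(r,k_1)\le\Pr[\mathrm{Poi}(\lambda)\le d]+\eta$;
2. every binomial variable with mean at least $\Lambda-\lambda$ is at least $k_1$ with probability at least $1-\eta$.

Let $k\ge k_0:=\Lambda$. Let $U$ be a $(\Lambda/k)$-sample of $[n]$, independent of $A$, and realize $B$ as an $r$-sample of $U$. Put $G=A\cap U$. With $N=\lceil C\Lambda/\eta\rceil$, Markov's inequality gives $\Pr[|G|>N]\le\eta$.

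**Step 2: A gap between thresholds.** Define

$$\theta_1=\frac1{d+2},\qquad\theta_{j+1}=\min\Bigl\{\theta_j^2,\ \frac{\eta\,\theta_j}{C\Lambda e^{2C\Lambda}}\Bigr\},\qquad j^*=\lceil N2^N/\eta\rceil .$$

When $|G|\le N$, there are at most $N2^N$ ratios $\rho(J,i)$ with $J+i\subseteq G$. The intervals $[\theta_{j+1},\theta_j)$ are disjoint. So for some fixed $j\le j^*$, the probability that $|G|\le N$ and one of these ratios lies in $[\theta_{j+1},\theta_j)$ is at most $\eta$.

Write $\theta=\theta_j$ and $\theta'=\theta_{j+1}$. We take $R=R_\theta$ and $K=C/\theta_{j^*}$.

**Step 3: Monotonicity.** Call a triple $(J,J',i)$ *bad* if $J\subseteq J'$, $i\notin J'$, $\rho(J,i)\ge\theta$ and $\rho(J',i)<\theta'$. For a bad triple,

$$\Pr[J'+i\subseteq G]=w(J'+i)(\Lambda/k)^{|J'|+1}\le\theta'w(J')(\Lambda/k)^{|J'|+1}.$$

Given $J'$, there are $2^{|J'|}$ choices of $J$ and then at most $Ck/\theta$ choices of $i$. The expected number of bad triples inside $G$ is therefore at most

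$$\frac{\theta'C\Lambda}{\theta}\sum_{J'}w(J')\Bigl(\frac{2\Lambda}k\Bigr)^{|J'|}=\frac{\theta'C\Lambda}{\theta}\,\mathbb E\Bigl(1+\frac{2\Lambda}{k}\Bigr)^{|A|}\le\frac{\theta'C\Lambda e^{2C\Lambda}}\theta\le\eta .$$

**Step 4: The closure map.** For $J\subseteq G$, put $V(J)=G\setminus R(J)$. With probability at least $1-3\eta$ over $(A,U)$, no ratio inside $G$ lies in $[\theta',\theta)$ and $G$ contains no bad triple. On this event, $V$ is a closure map of dimension $d$ on $G$, as we now check.

- (V1) Let $J\subseteq J'$ and $i\in V(J')$. The gap gives $\rho(J',i)<\theta'$. Since the triple is not bad, $i\in V(J)$.
- (V2) Let $i\in G\setminus V(J)$ and $i'\in G\setminus V(J+i)$. Then $w(J+i')\ge w(J+i+i')\ge\theta^2w(J)\ge\theta'w(J)$. The gap gives $i'\notin V(J)$. Together with (V1), this shows $V(J+i)=V(J)$.
- (V3) Suppose that $J\subseteq S\subseteq G$, $|J|=d+1$ and $i\in V(S-i)$ for all $i\in J$. Let $I\subseteq J$. By (V1), $\rho(I,i)<1/(d+2)$ for every $i\in J\setminus I$. A union bound shows that some member of $\mathcal A$ contains $I$ and avoids $J\setminus I$. Thus $\mathcal A$ shatters $J$, a contradiction.

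**Step 5: Conclusion.** Given $(A,U)$, the set $A\cap B$ is an $r$-sample of $G$. Theorem 4.1 and property 1 give

$$\Pr[|V(A\cap B)|\ge k_1]\le\Pr[\mathrm{Poi}(\lambda)\le d]+4\eta .$$

The set $A\setminus R(A\cap B)$ is disjoint from $B$. Given $(A,B)$, each of its points lies in $U$ independently with probability at least $(\Lambda-\lambda)/k$. If it has at least $k$ points, property 2 gives $|V(A\cap B)|\ge k_1$ with conditional probability at least $1-\eta$. The theorem follows. ∎

### 5.3 Proof of Theorem 4.4

Fix the one-inclusion rule of Appendix A. Let $M(S)$ be the set of points outside $S$ that it mispredicts when trained on $S$. Every $S$ has at most $d$ elements $i$ with $i\in M(S-i)$.

**Step 1: The learner.** For marks $t\in[0,1]^S$, write $S_v=\{i\in S:t_i<v\}$. Call $(S,t)$ *clean* if $i\notin M(S_{t_i})$ for every $i\in S$ with $t_i\ge\alpha$. This can be checked from the training labels.

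The learner draws uniform marks conditioned on being clean, and outputs $B=S_\alpha$. For each $i\notin S$, it independently draws $v$ uniformly from $[\alpha,1]$ and predicts with the rule trained on $S_v$. Given $(S,t)$, the mistakes are independent, with probabilities

$$\ell_i=\frac1{1-\alpha}\int_\alpha^1\mathbf 1\{i\in M(S_v)\}\,dv .$$

**Step 2: Uniform marks are clean with probability at least $\alpha^d$.** Let $s=|S|$. If $s<d$, all marks are below $\alpha$ with probability $\alpha^s\ge\alpha^d$.

Otherwise, condition on the number $b\sim\mathrm{Bin}(s,\alpha)$ of marks below $\alpha$. The order of the marks is still uniform, and we reveal it from last to first. When $j$ points remain, the last one is mispredicted from the others with probability at most $d/j$. The probability of being clean is therefore at least

$$\mathbb E\prod_{j=b+1}^s\Bigl(1-\frac dj\Bigr)_+=\mathbb E\binom bd\Big/\binom sd=\alpha^d .$$

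**Step 3: An auxiliary process.** Draw a set $T$ with the same law as $S$, and give it independent uniform marks. Scan $T$ in order of increasing marks. Keep every point with mark below $\alpha$. Keep a later point unless it belongs to $D$ or is mispredicted from the points kept so far.

Let $(S,t)$ be clean with $S\cap D=\emptyset$. The kept marked set equals $(S,t)$ exactly when two conditions hold:

- every $i\in S$ lies in $T$ with mark $t_i$;
- every $i\notin S$ is absent from $T$, or has a mark $v\ge\alpha$ with $i\in D\cup M(S_v)$.

These conditions are independent across $i$. With respect to counting measure on sets and Lebesgue measure on marks, the density of the kept marked set at $(S,t)$ is therefore

$$\nu(S,t)=\prod_{i\in S}p_i\ \prod_{i\in D}(1-\alpha p_i)\prod_{i\notin S\cup D}\bigl(1-p_i+(1-\alpha)p_i\ell_i\bigr).$$

Observe that

$$1-\alpha p_i=(1-p_i)z_i,\qquad 1-p_i+(1-\alpha)p_i\ell_i=(1-p_i)\bigl(1+(z_i-1)\ell_i\bigr).$$

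Hence $\nu(S,t)$ is the probability of the set $S$ times $\mathbb E[\prod_{i\in W\cup D}z_i\mid S,t]$.

By Step 2, the learner's marks have density at most $\alpha^{-d}$ given $S$. So the left side of (4.2) is at most $\alpha^{-d}$ times the expectation of $g(S_\alpha)$ in the auxiliary process. There $S_\alpha$ has the law of $B_0$. ∎

### 5.4 Proof of Theorem 4.5

**Step 1: The class.** Let $\mathcal G$ be an extremal family on $[N]$ as in Definition 3.1, so that $|\mathcal G|\ge\pi_d\binom Nd$. Put

$$\mathcal K=\mathcal G\cup\{J\subseteq[N]:|J|<d\},\qquad\mathcal K_i=\{J\in\mathcal K:i\notin J\}.$$

Fix an integer $b\ge2N|\mathcal K|/\eta$, and let $\mathcal X=\{(i,y):i\in[N],\ y\in[b]^{\mathcal K_i}\}$. The class consists of the sets

$$A_s=\{(i,y)\in\mathcal X:y=s|_{\mathcal K_i}\},\qquad s\in([b]\cup\{*\})^{\mathcal K}.$$

It is intersection-closed: $A_s\cap A_{s'}$ is obtained by writing $*$ wherever $s$ and $s'$ differ.

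Suppose that $d+1$ points are shattered. They lie in one $A_s$, so their first coordinates form a $(d+1)$-set $J^*$. For each $i\in J^*$, some $A_{s'}$ omits exactly the point with first coordinate $i$. Then $s'_J\ne s_J$ for some $J\in\mathcal K_i$, and this $J$ lies in no $\mathcal K_j$ with $j\in J^*-i$. Hence $J=J^*-i$, and $J^*-i\in\mathcal G$. As this holds for every $i\in J^*$, it contradicts the choice of $\mathcal G$.

**Step 2: Unpredictability.** Take the target $A_s$ with $s$ uniform on $[b]^{\mathcal K}$. It has one positive point for each $i\in[N]$. Let $I\subseteq[N]$ index the positive points seen in training. By symmetry, $I$ is uniform given its size $Y$, so

$$\Pr[I\in\mathcal K]\ge\Pr[Y<d]+\pi_d\Pr[Y=d]\ge\pi_d\Pr[Y\le d].$$

Fix $J\in\mathcal K$. Condition on the training points, the learner's randomness, and all coordinates of $s$ except $s_J$. The positive points indexed by $J$ do not depend on $s_J$. Hence all values of $s_J$ for which $I=J$ give the same labeled sample, and the same set $Q$ of unseen points of $\mathcal X$ predicted positive.

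If $|Q|\ge2N$, the learner makes at least $N$ mistakes. Suppose that $|Q|<2N$. A point $(i,y)\in Q$ with $i\notin J$ is positive for at most one value of $s_J$. So, apart from at most $2N$ values of $s_J$, the learner misses all $N-|J|\ge N-d$ unseen positive points.

Thus the probability that $I=J$ and fewer than $N-d$ mistakes occur is at most $2N/b$. Summing over $J\in\mathcal K$ completes the proof. ∎

### 5.5 Proof of Theorem 3.1

We first relate the two ways of sampling.

**Lemma 5.1.** Suppose that a learner trained on a $p'$-sample of $[n]$ makes at least $k$ mistakes with probability at most $\gamma$. Then some learner trained on a uniform $m$-subset does so with probability at most $\gamma/\Pr[\mathrm{Bin}(n,p')\le m]$.

*Proof.* Draw $m'\sim\mathrm{Bin}(n,p')$ conditioned on $m'\le m$, and train on a uniform $m'$-subset of $S$. This subset is a $p'$-sample conditioned on having size at most $m$. ∎

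When $p'<p$ and $m=\lfloor pn\rfloor$, the denominator tends to $1$ as $n\to\infty$.

**The lower bounds.** Apply Theorem 4.5 with $N=k+d$, adding points of label zero to reach size $n$. Then $Y=\mathrm{Hyp}(n,k+d,m)$ converges in law to $\mathrm{Bin}(k+d,p)$. Letting $\eta\to0$ gives all three lower bounds.

**The upper bound in (b).** The *closure algorithm* outputs the intersection of all concepts that contain the positive training points. Its set of mistakes $V(S)$ is a subset of $f^*$ and satisfies (V1) and (V2).

Let $J=\{i\in S:i\in V(S-i)\}$. The target contains $J$, and for each $i\in J$ some concept contains $J-i$ but not $i$. Intersections of these concepts shatter $J$, which gives (V3). Now apply (4.1) and let $n\to\infty$.

**The upper bound in (c).** Put $\sigma=d/(k+d)$. If $p\le\sigma$, then $\beta_d(p,k)\ge1/2$ and there is nothing to prove. Otherwise, take $\sigma<p'<p$ and $\alpha=\sigma/p'$. By (4.3), Markov's inequality and Appendix A, the failure probability for a $p'$-sample is at most

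$$\frac{p'^d(1-p')^k}{\sigma^d(1-\sigma)^k}\le\sqrt{8d}\binom{k+d}dp'^d(1-p')^k\le\sqrt{8d}\,\beta_d(p',k).$$

Apply Lemma 5.1 and let $p'\uparrow p$.

**The upper bound in (a).** Put $p'=p-k^{-2}$, so that $(1-p')^k\sim(1-p)^k$. By Lemma 5.1, it suffices to treat a $p'$-sample $S$. Fix $L>0$ and $\xi,\eta\in(0,1)$, and put

$$\sigma=L/k,\qquad\alpha=\sigma/p',\qquad z=\frac{1-\sigma}{1-p'},\qquad\lambda=(1-\xi)^2L .$$

All estimates below are for $k\to\infty$ and are uniform in $n$, $\mathcal F$ and $f^*$. By (3.1),

$$z^{-k}\alpha^{-d}\sim\frac{d!\,e^L}{L^d}\,\beta_d(p,k). \tag{5.2}$$

**Step 1: A rough predictor and a list.** We construct a randomized rule that maps a labeled set to a predictor $f_0$ and a set $R$. With $E=f_0\triangle f^*$, when the input is a $\sigma$-sample, it will satisfy

$$\Pr[|E\setminus R|>(1-\xi)k]\le\Pr[\mathrm{Poi}(\lambda)\le d]+2\eta,\qquad\mathbb E(|E\cup R|+1)^d=O(k^d). \tag{5.3}$$

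Let $k'=\lceil(1-\xi)k\rceil$. Since $\xi L/k+\lambda/k'\le\sigma$, the rule can extract from a $\sigma$-sample two independent samples $B_1,B_2$ of $[n]$, with rates $\xi L/k$ and $\lambda/k'$. To do so, it thins its input to the law of $B_1\cup B_2$, and then draws $(B_1,B_2)$ conditionally on their union.

Let $f_0$ be the output of the learner of Theorem 4.4 on $B_1$, with parameter $1/2$. By (4.3),

$$\mathbb E\bigl(1+\xi L/(2k)\bigr)^{|E|}\le2^d .$$

Hence $\mathbb E|E|^d=O(k^d)$, and $\Pr[|E|>Ck]\le\eta$ for some $C$ independent of $k$.

The family $\{f\triangle f_0:f\in\mathcal F,\ |f\triangle f_0|\le Ck\}$ has VC dimension at most $d$, and the set $E\cap B_2$ is observed. Apply Theorem 4.3 to this family, with $k'$ in place of $k$ and $C/(1-\xi)$ in place of $C$. It gives a set $R$ of size $O(k)$ for which (5.3) holds.

**Step 2: The learner.** Run the learner of Theorem 4.4 on $S$ with parameter $\alpha$, and obtain $\hat f$ and $B$. Apply the rule of Step 1 to $B$, using an independent seed, and obtain $f_0$ and $R$. Put $\Delta=R\cup(\hat f\triangle f_0)$.

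- Suppose that some $f\in\mathcal F$ agrees with the training labels and differs from $\hat f$ on at least $\xi k$ points of $\Delta$. Choose one, and put $\Delta'=\Delta\cap(f\triangle\hat f)$. Replace the predictions on $\Delta'$ by independent fair coins. We call this a *repair*.
- Otherwise, output $\hat f$.

Let $W=\hat f\triangle f^*$, and let $X$ be the final number of mistakes. Given the seed, $E$ and $R$ are functions of $B$. We apply (4.2) conditionally on the seed and then average. On its right side, $B_0$ is a $\sigma$-sample, so (5.3) applies there.

**Step 3: Failure without a repair.** The target agrees with the training labels, so in this case $|W\cap\Delta|<\xi k$. Moreover $W\setminus\Delta\subseteq E\setminus R$. Failure therefore implies both $|W|\ge k$ and $|E\setminus R|>(1-\xi)k$.

Take $D=\emptyset$ in (4.2), and let $g$ be the indicator of the second event. This gives

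$$\Pr[X\ge k,\ \text{no repair}]\le z^{-k}\alpha^{-d}\bigl(\Pr[\mathrm{Poi}(\lambda)\le d]+2\eta\bigr). \tag{5.4}$$

**Step 4: Failure after a repair.** Define

$$\mathcal D(B)=\{(f'\triangle f^*)\cap(E\cup R):f'\in\mathcal F\}.$$

By Sauer's lemma, $|\mathcal D(B)|\le(|E\cup R|+1)^d$. Let $D\in\mathcal D(B)$ correspond to the function $f$ chosen in the repair. Since $f$ agrees with the training labels, $D\cap S=\emptyset$.

We claim that $\Delta'\subseteq W\cup D$. If $i\in\Delta'\setminus W$, then $\hat f(i)=f^*(i)\ne f(i)$. Since $i\in\Delta$, either $i\in R$ or $f_0(i)\ne\hat f(i)$, and the latter means $i\in E$. In both cases $i\in D$.

For large $k$ we have $(1+1/z)/2\le e^{-p/4}$. Averaging over the coins only,

$$\mathbb E_{\rm coins}\,z^X=z^{|W\cup\Delta'|}\Bigl(\frac{1+1/z}2\Bigr)^{|\Delta'|}\le e^{-\xi pk/4}\,z^{|W\cup D|}.$$

Now sum (4.2) over all fixed $D\subseteq[n]$, with $g(B)=\mathbf 1\{D\in\mathcal D(B)\}$. By Markov's inequality and (5.3),

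$$\Pr[X\ge k,\ \text{repair}]\le z^{-k}\alpha^{-d}e^{-\xi pk/4}\,\mathbb E|\mathcal D(B_0)|=o(z^{-k}\alpha^{-d}). \tag{5.5}$$

**Step 5: Taking limits.** Combining (5.2), (5.4) and (5.5),

$$\limsup_{k\to\infty}\frac{\overline\delta_d(p,k)}{\beta_d(p,k)}\le\frac{d!\,e^L}{L^d}\Bigl(\Pr\bigl[\mathrm{Poi}((1-\xi)^2L)\le d\bigr]+2\eta\Bigr).$$

As $\xi,\eta\to0$, the right side tends to $\sum_{j=0}^d(d!/j!)L^{j-d}$. This tends to $1$ as $L\to\infty$. ∎

## 6. Applications

The proofs for this section are in Appendix B.

### 6.1 Test Loss Bounds for All Sample Sizes

The *star number* of $\mathcal F$ [13] is the largest $s$ for which there are $s$ points and functions $f_0,\dots,f_s\in\mathcal F$ such that, among these points, $f_i$ differs from $f_0$ exactly at the $i$-th.

**Corollary 6.1.** Consider the closure algorithm for an intersection-closed class of VC dimension at most $d$, or any empirical minimizer for a class of star number at most $d$. For all $m,u$ and $1\le k\le n-d$,

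$$\Pr[u\,\mathcal L_u(\hat f)\ge k]\le\Pr[\mathrm{Hyp}(n,k+d,m)\le d].$$

For $m$ independent realizable examples on a countable domain, the population error satisfies

$$\Pr[\mathrm{err}(\hat f)\ge\varepsilon]\le\Pr[\mathrm{Bin}(m,\varepsilon)\le d].$$

The closure algorithm was known to have the optimal sample complexity up to a constant factor [14]. It is deterministic and does not depend on $k$. By Theorem 3.1(b), on large full samples its failure probability is within a factor $1/\pi_d$ of the minimax value for intersection-closed classes, at all confidence levels at once.

**Corollary 6.2.** For every class of VC dimension at most $d$, all $m,u\ge1$ and every $x>0$, there is a randomized learner such that, with probability at least $1-2e^{-x}$,

$$\mathcal L_u(\hat f)\le\frac dm+\sqrt{\frac{2dx}{mN_{u,m}}}+\frac{x}{N_{u,m}},\qquad N_{u,m}=\frac{mu}{m+u}.$$

Unlike (1.1), this bound has leading constant one and does not require $u\ge m$.

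### 6.2 The Sample Complexity of PAC Learning

Let $\delta^{\rm PAC}_d(m,\varepsilon)$ be the minimax probability that a randomized learner, given $m$ independent realizable examples, has error at least $\varepsilon$. The worst case is taken over classes of VC dimension at most $d$ on countable domains. Let $m_d(\varepsilon,\delta)$ be the least $m$ for which this probability is at most $\delta$.

**Corollary 6.3.** For $x>d\ge2$, the lower and upper limits of $\delta^{\rm PAC}_d(m,x/m)$ as $m\to\infty$ lie between

$$\pi_d\Pr[\mathrm{Poi}(x)\le d]\qquad\text{and}\qquad e^{-x}(ex/d)^d .$$

Consequently, the lower and upper limits of $\varepsilon\,m_d(\varepsilon,\delta)$ as $\varepsilon\to0$ are both

$$\log(1/\delta)+d\log\log(1/\delta)+O_d(1)\qquad(\delta\to0).$$

The tail $\Pr[\mathrm{Bin}(m,\varepsilon)\le d-1]$ of [6] would give $d-1$ as the coefficient of $\log\log(1/\delta)$. No learner attains that tail for all classes of VC dimension $d\ge2$.

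## 7. Conclusion

We determined the minimax failure probability of realizable transductive learning within a factor $1+O(1/d)$. This holds at high confidence for all VC classes, and at every confidence level for intersection-closed classes.

For general classes, Theorem 3.1(a) is asymptotic in $k$ with $d$ and $p$ fixed. For moderate $k$, and in the inductive model, our upper and lower bounds still differ by a factor $O(\sqrt d)$. The learner for general classes is randomized and depends on $k$, and we make no claim about its running time. The exact constant in $[\pi_d,1]$ remains open.

## Appendix A. Mathematical Tools

**One-inclusion rule** [7]. For a class of VC dimension at most $d$, there is a deterministic prediction rule with the following property. For every $f^*$ in the class and every finite set $S$, at most $d$ points $i\in S$ are mispredicted from the labeled set $S-i$.

**Sauer's lemma.** A class of VC dimension at most $d$ has at most $(s+1)^d$ traces on a set of $s$ points.

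**Turán densities.** The ratio $\mathrm{ex}_d(N)/\binom Nd$ is nonincreasing in $N$ [15], so it is at least $\pi_d$. Pikhurko [16] proved that $1-\pi_d\le C/d$ for an absolute constant $C$.

To see that $\pi_d\ge1/2$ for $d\ge2$, color $[N]$ randomly with two colors. Keep the $d$-sets whose two smallest elements have different colors. Two of the three smallest elements of any $(d+1)$-set share a color, so one of its $d$-subsets is not kept.

**Binomial facts.** If the mean of a binomial variable is an integer, it is also a median [17]. For $\sigma=d/(k+d)$, one has $\binom{k+d}d\sigma^d(1-\sigma)^k\ge(8d)^{-1/2}$ [18, Chapter 10, Lemma 7].

## Appendix B. Detailed Proofs

**Proof of Corollary 6.1.** The closure algorithm was treated in Section 5.5. For an empirical minimizer, let $V(S)$ be the set of points on which the functions consistent with the training labels do not all agree. It contains every mistake and satisfies (V1) and (V2). The star number bound, with $f_0=f^*$, gives (V3). So Theorem 4.1 applies in both cases.

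For independent examples, draw $n$ points and let $V$ act on their indices. By exchangeability, (4.1) applies with $S=[m]$. Take $k=\lfloor\varepsilon'n\rfloor$ with $\varepsilon'<\varepsilon$, and let $n\to\infty$. The fraction $|V([m])|/n$ converges almost surely to the probability of the corresponding region, and the hypergeometric law converges to $\mathrm{Bin}(m,\varepsilon')$. Finally let $\varepsilon'\uparrow\varepsilon$. ∎

**Proof of Corollary 6.2.** Let $p=m/n$, $q=1-p$ and $0<t<p$. Choose $\alpha=(1-qe^t)/p\in(0,1)$, so that $z=e^t$ in (4.3). For a $p$-sample,

$$\log\mathbb Ee^{t|W|}\le d\log\frac p{1-qe^t}=d\sum_{r\ge1}\frac{t^r}{r!}\sum_{j\ge1}j^{r-1}q^j\le-dq\log(1-t/p).$$

The last step uses $\sum_jj^{r-1}q^j\le\sum_jj(j+1)\cdots(j+r-2)q^j=(r-1)!\,q/p^r$.

For $0<s<1$ we have $-\log(1-s)\le s+s^2/(2(1-s))$. Chernoff's bound, with $t$ chosen for the given $x$, therefore yields

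$$p|W|\le dq+\sqrt{2dqx}+x$$

with probability at least $1-e^{-x}$. Lemma 5.1 at most doubles the failure probability, because $m$ is a median of $\mathrm{Bin}(n,p)$. It remains to divide by $pu=N_{u,m}$. ∎

**Proof of Corollary 6.3.** For the upper bound, put $t=m-m^{2/3}$. The distinct points among $\mathrm{Poi}(t)$ examples from a distribution $P$ occur independently, with probabilities $p_i=1-e^{-tP(i)}$. By convexity,

$$z_i=\alpha+(1-\alpha)e^{tP(i)}\ge e^{(1-\alpha)tP(i)} .$$

Theorem 4.4 then gives $\mathbb E\exp((1-\alpha)t\,\mathrm{err}(\hat f))\le\alpha^{-d}$. As in Lemma 5.1, condition the Poisson number on being at most $m$, an event whose probability tends to $1$. Markov's inequality with $\alpha=d/x$ gives the claim.

For the lower bound, use Theorem 4.5. Give each point of $\mathcal X$ mass $x/(m(N-d))$, and put the remaining mass on one additional point. Then $N-d$ mistakes cause error at least $x/m$. As $m\to\infty$, $Y$ converges in law to $\mathrm{Bin}(N,1-e^{-x/(N-d)})$. Let $\eta\to0$ and $N\to\infty$.

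Both bounds lie between positive multiples of $x^de^{-x}$, with constants depending only on $d$. The minimax probability is nonincreasing in $m$, so solving $x^de^{-x}=\Theta_d(\delta)$ gives the expansion. ∎
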